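# Dimension thresholds for almost sure exponential stability of stochastic systems driven by independent symmetric α-stable processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $dy_i=f_i(y)\,dt+\sigma y_i\,dZ_i$ in $\mathbb R^n$, where $f$ is Lipschitz, $f(0)=0$, and the $Z_i$ are independent symmetric $\alpha$-stable processes with $1<\alpha<2$. For fixed Lipschitz and dissipativity constants, all dissipative systems remain almost surely stable while $\sigma^\alpha\le cn^{\alpha/2-1}$. All Lipschitz systems are stabilized once $\sigma^\alpha\ge Cn^{-1/2}(n\log n)^{1/(\alpha-1)}$. The first bound is optimal up to a constant and the second up to a factor $n^{o(1)}$, because a dissipative Gaussian random network is unstable between them. For any fixed $\sigma>0$, the Lyapunov exponent of this network has order $n^{(2-\alpha)/(2+2\alpha)}$. For linear networks of large degree $D$, with weights of size $D^{-1/p}$, $0<p<\alpha$, and under operator norm bounds, we prove that the almost sure exponent converges to the normalized $p$th moment exponent of a single node. The weights may have either sign.

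## 1. Introduction

Multiplicative noise can create or destroy stability. For Brownian noise both effects are well understood (see, e.g., Has'minskii [14], Arnold et al. [3], Mao [17]), and the basic criteria do not involve the dimension. For instance, suppose that $y^\top f(y)\le-a|y|^2$ and that the $W_i$ are independent Brownian motions. Then the Lyapunov function $|y|^2$ shows that $dy_i=f_i(y)dt+\sigma y_idW_i$ is exponentially stable whenever $\sigma^2<2a$, however many components it has.

Impulsive disturbances are often described by symmetric $\alpha$-stable (S$\alpha$S) processes, which have infinite variance. Zhang et al. [19] considered multi-dimensional systems driven by one scalar S$\alpha$S process with $1<\alpha<2$. They pointed out that quadratic Lyapunov functions cannot be used directly, and replaced them by $|y|^p$ with $p<\alpha-1$. Their stability criteria are again free of the dimension. One may therefore ask whether infinite variance only changes the method, or whether it changes the behaviour of large systems.

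We show that it changes the behaviour when every component has its own noise. Consider
$$dy_i(t)=f_i(y(t))\,dt+\sigma y_i(t^-)\,dZ_i(t),\qquad i=1,\dots,n,\tag{1.1}$$
with independent S$\alpha$S processes $Z_i$, and let $\lambda$ be its almost sure Lyapunov exponent. Let $\psi(p)$ be the $p$th moment exponent of the scalar equation $dx=x\,dZ$. It is given explicitly in (2.1), and it changes sign at $p=\alpha-1$.

The main example is a random network of the type introduced by May [18]. Here $f(y)=-ay+Jy$ with $a>3$, and $J$ has independent $N(0,1/n)$ entries. Outside a set of matrices of exponentially small probability, Theorem 7.1 gives the following for large $n$.

| Noise intensity $\sigma^\alpha$ | Exponent $\lambda$ |
|---|---|
| at most $cn^{\alpha/2-1}$ | negative |
| from $Cn^{\alpha/2-1}$ to $n^{1/\alpha-1/2}/\log^2n$ | positive, of order $(\sigma^\alpha n^{1-\alpha/2})^{1/(1+\alpha)}$ |
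| $n^{1/p-1/2}$, with fixed $0<p<\alpha$ | $(\psi(p)/p+o(1))\,\sigma^\alpha$ |

Moreover, the network is unstable on the whole range
$$Cn^{\alpha/2-1}\le\sigma^\alpha\le n^{1/(\alpha-1)-1/2-\epsilon}.$$
Thus noise of any fixed intensity destabilizes a sufficiently large network, although the same noise improves the stability of each isolated node. The upper bounds behind the table hold for all Lipschitz drifts, with dissipativity required in the first row. The random network is therefore a worst case, and the two powers of $n$ in the stability criteria cannot be improved.

The last row comes from a more general result. In a fixed dimension, almost sure stability corresponds to moment stability as $p\downarrow0$ (see Arnold [2]). Theorem 6.1 shows that in linear networks of large degree, subject to norm bounds, the almost sure exponent is governed by a moment of positive order. That order is determined by the degree and the size of the weights.

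Formulas of the type $\psi(p)/p$ are familiar from the random energy model and from polymers on trees (see Derrida [10], Derrida and Spohn [12]). Our search for one exceptional node among many comes from that theory. Cook and Derrida [7] applied the theory to sparse random matrices, and Derrida et al. [11] treated complex weights on trees. Bernard et al. [4] used it to predict phases of a mean-field growth model with Gaussian noise. Cohen and Newman [5] and Comets et al. [6] computed exponents for products of matrices with independent stable entries. Cranston et al. [8] studied positive solutions of a lattice equation with Lévy noise.

In (1.1) the coupling is fixed, the graph may have many cycles, and both the coupling and the jumps change signs. Different paths through the network can therefore cancel, and this is the main obstacle to lower bounds. We overcome it by using the fact that a linear solution is affine in each jump. The averaging over one variable that we then apply is the one used in localization theory by Aizenman and Molchanov [1].

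Section 2 collects notation and tools. Section 3 treats non-vanishing and small noise, and Section 4 treats moments and large noise. Section 5 determines the order of growth under moderate noise. Section 6 computes the exponent of networks of large degree. Section 7 applies these results to the random network.

## 2. Preliminaries

Fix $1<\alpha<2$. For $q>0$ put $\|y\|_q=(\sum_i|y_i|^q)^{1/q}$, and write $|y|=\|y\|_2$. For $q\le2$,
$$|y|\le\|y\|_q\le n^{1/q-1/2}|y|.$$
The coordinate vectors are $e_1,\dots,e_n$. For a matrix $B$ let $\|B\|_q=\sup_{y\ne0}\|By\|_q/\|y\|_q$. When $q\le1$ this equals $\max_j\|Be_j\|_q$. The positive constants $c,C$ may change from line to line and never depend on $n$, $\sigma$ or the initial value.

The processes $Z_i$ are independent, with $\mathbb Ee^{iuZ_k(t)}=e^{-t|u|^\alpha}$ for every $k$. Their Lévy measure is $\nu(dz)=C_\alpha|z|^{-1-\alpha}dz$, and $(\mathcal F_t)$ is their augmented filtration. We take $\sigma>0$.

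**Assumption 2.1.** $f(0)=0$, and $|f(x)-f(y)|\le L|x-y|$ for some $L>0$ and all $x,y$.

Under this assumption (1.1) has a unique strong solution, and $\mathbb E\sup_{s\le t}|y(s)|^q<\infty$ for $0<q<\alpha$. The generator is
$$\mathcal LV(y)=\nabla V(y)\cdot f(y)+\frac{\sigma^\alpha}2\sum_i\int\big[V(y+zy_ie_i)+V(y-zy_ie_i)-2V(y)\big]\nu(dz).$$

**Definition 2.1.** Put $\lambda=\limsup_{t\to\infty}t^{-1}\log|y(t)|$. An inequality for $\lambda$ means that it holds almost surely for every initial value $y_0\ne0$. The system is *stable* if $\lambda<0$ and *unstable* if $\lambda>0$.

A linear time change replaces $(f,\sigma,\lambda)$ by $(\sigma^{-\alpha}f,1,\sigma^{-\alpha}\lambda)$.

For $-1<q<\alpha$ define
$$\psi(q)=\int(|1+z|^q-1-qz)\,\nu(dz)=\frac2\pi\Gamma(1+q)\Gamma(\alpha-q)\sin\frac{\pi q}2\cos\frac{\pi(\alpha-q)}2.\tag{2.1}$$
For $0<q<\alpha-1$ the second equality is established in the proof of [19, Theorem 4.1], where $\psi(q)=-q\widehat H_\alpha(q)$. It extends to the whole interval by analyticity. The function $\psi$ is strictly convex and vanishes at $0$ and $\alpha-1$. It grows like a constant times $(\alpha-q)^{-1}$ as $q\uparrow\alpha$.

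Let $\mathcal E_i(t,s)$, $t\ge s$, solve $dx=x(t^-)dZ_i$ with $x(s)=1$. It is independent of $\mathcal F_s$. The process $\log|\mathcal E_i(t,0)|$ is a Lévy process, and
$$\mathbb E|\mathcal E_i(t,s)|^q=e^{(t-s)\psi(q)}.$$
By Doob's inequality, $\sup_{t\le1}|\mathcal E_i(t,0)|$ has finite moments of all orders in $(0,\alpha)$. When $\sigma=1$, variation of constants gives
$$y_i(t)=\mathcal E_i(t,0)y_i(0)+\int_0^t\mathcal E_i(t,s)f_i(y(s))\,ds.\tag{2.2}$$

We need two inequalities. The first is a vector form of an estimate of Giné and Marcus [13].

**Lemma 2.1.** *Let $v_i$ be locally bounded predictable processes with values in a Euclidean space, and put $M=\sum_i\int v_i\,dZ_i$. For every bounded stopping time $\theta$ and every $\eta>0$,*
$$\mathbb P\Big(\sup_{t\le\theta}|M(t)|>\eta\Big)\le C\eta^{-\alpha}\,\mathbb E\int_0^\theta\sum_i|v_i|^\alpha dt,$$
*where $C$ depends only on $\alpha$.*

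*Proof.* Let $\phi(x)=1-e^{-|x|^2/\eta^2}$. Its symmetric second difference with step $zv$ has modulus at most $2\min(1,|zv|^2/\eta^2)$. The $\nu$-integral of this bound is $C(|v|/\eta)^\alpha$. Apply Itô's formula to $\phi(M)$, stopped at $\theta$ or when $|M|$ first exceeds $\eta$. At the latter time $\phi(M)\ge1-e^{-1}$. ∎

**Lemma 2.2** (Lenglart [16]). *Let $X\ge0$ be càdlàg and adapted. Let $A$ be continuous, adapted and increasing, with $A(0)=0$. Suppose that $\mathbb EX(\theta)\le\mathbb EA(\theta)$ for all stopping times $\theta\le1$. Then, for $0<q<1$,*
$$\mathbb E\sup_{t\le1}X(t)^q\le\frac{2-q}{1-q}\,\mathbb EA(1)^q.$$

## 3. Non-vanishing of solutions and stability under small noise

The effect of the noise on $|y|$ depends on how widely $y$ is spread over the coordinates. We measure this by
$$\Theta(y)=\sigma^\alpha\frac{\|y\|_\alpha^\alpha}{|y|^\alpha}\le\sigma^\alpha n^{1-\alpha/2}.$$
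The first part of the next lemma follows the negative moment argument of [19, Section 3].

**Lemma 3.1.** *Let Assumption 2.1 hold and let $y_0\ne0$. Almost surely, $|y|$ is bounded away from zero on bounded time intervals, and*
$$\mathbb E|y(t)|^{-1/2}\le|y_0|^{-1/2}e^{(L/2+\sigma^\alpha\psi(-1/2))t}.\tag{3.1}$$
*Moreover, $\log|y(t)|=\int_0^t\ell(y(s))\,ds+o(t)$ almost surely, for a function $\ell$ satisfying*
$$c_0\Theta(y)-C\sigma^\alpha\le\ell(y)-\frac{y^\top f(y)}{|y|^2}\le c_0\Theta(y).\tag{3.2}$$
*The constants $c_0,C>0$ depend only on $\alpha$.*

*Proof.* Put $w_i=y_i^2/|y|^2$, so that $\sum_iw_i=1$ and
$$|y+zy_ie_i|^2/|y|^2=1-w_i+w_i(1+z)^2.\tag{3.3}$$
Let $V(y)=|y|^{-1/2}$. Convexity of $x\mapsto x^{-1/4}$ gives $\mathcal LV\le(L/2+\sigma^\alpha\psi(-1/2))V$.

Almost surely no jump of $\sigma Z_i$ equals $-1$, so no jump lands at the origin. Apply Itô's formula up to $\tau_k=\inf\{t:|y(t)|\le1/k\}$. It shows that $\mathbb EV(y(t\wedge\tau_k))$ is at most the right side of (3.1). Hence $\mathbb P(\tau_k\le t)\to0$, and Fatou's lemma gives (3.1).

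Next take $\ell=\mathcal L\log|\cdot|$. By (3.3) and the substitution $u=\sqrt{w_i}\,z$, the $i$th jump term equals $\sigma^\alpha w_i^{\alpha/2}k(w_i)$, where
$$k(w)=\frac14\int\log\big[(1+u^2)^2-4wu^2\big]\nu(du).$$
This function is finite, decreasing and concave on $[0,1]$, and $c_0:=k(0)>0$. Thus $c_0-Cw\le k(w)\le c_0$. Summing over $i$ gives (3.2).

The ratio (3.3) lies between $1$ and $(1+z)^2$. The martingale part of $\log|y(t)|$ therefore has predictable quadratic variation at most $tn\sigma^\alpha\int\log^2|1+z|\,\nu(dz)$. By the strong law for martingales it is $o(t)$. ∎

**Theorem 3.1.** *Let Assumption 2.1 hold, and suppose that $y^\top f(y)\le-a|y|^2$ for all $y$. Then*
$$\lambda\le-a+c_0\sigma^\alpha n^{1-\alpha/2}.$$

*Proof.* Use the upper bound in (3.2) and the bound on $\Theta$. ∎

## 4. Moment estimates and stabilization by large noise

In this section we compare (1.1) with the uncoupled system in the quasi-norm $\|\cdot\|_q$.

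**Lemma 4.1.** *Let $0<q<\alpha$. Under Assumption 2.1 put $\epsilon=\sigma^{-\alpha}Ln^{1/q-1/2}$. If $f(y)=By$, one may instead put $\epsilon=\sigma^{-\alpha}\|B\|_q$. If $\epsilon\le c_q$, then*
$$\mathbb E\|y(t)\|_q^q\le C_q\|y_0\|_q^q\,e^{\sigma^\alpha(\psi(q)+C_q\epsilon^{q\wedge1})t},\qquad\lambda\le\frac{\sigma^\alpha}q\big(\psi(q)+C_q\epsilon^{q\wedge1}\big).$$
*The constants depend only on $\alpha$ and $q$. They are uniform for $q$ in compact subsets of $(0,1)$.*

*Proof.* We may take $\sigma=1$. Denote the integral in (2.2) by $u_i(t)$, and put
$$Y=\sum_i\sup_{t\le1}|y_i(t)|^q,\qquad W=\sum_i\sup_{t\le1}|u_i(t)|^q.$$
We claim that
$$\mathbb EW\le C\epsilon^q\,\mathbb EY.\tag{4.1}$$
For $q\ge1$, Jensen's inequality and independence give $\mathbb EW\le C\int_0^1\mathbb E\|f(y(s))\|_q^q\,ds$. Since $\|f(y)\|_q\le\epsilon\|y\|_q$, this proves (4.1).

For $q<1$, put $A_i(t)=\int_0^t|f_i(y(s))|ds$. For a stopping time $\theta\le1$, independence gives
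$$\mathbb E|u_i(\theta)|\le\int_0^1\mathbb E\Big[1_{\{s<\theta\}}|f_i(y(s))|\sup_{s\le t\le1}|\mathcal E_i(t,s)|\Big]ds\le C\,\mathbb EA_i(\theta).$$
Lemma 2.2 now yields $\mathbb EW\le C\,\mathbb E\sum_iA_i(1)^q$. In the Lipschitz case,
$$\sum_iA_i(1)^q\le n^{1-q/2}\Big(\int_0^1|f(y(s))|ds\Big)^q\le\epsilon^qY.$$
In the linear case,
$$\sum_iA_i(1)^q\le\sum_{i,j}|B_{ij}|^q\sup_{t\le1}|y_j(t)|^q\le\epsilon^qY.$$
This proves (4.1) in all cases.

By (2.2), $\mathbb EY\le C\|y_0\|_q^q+C\,\mathbb EW$. Since $\mathbb EY$ is finite, (4.1) gives $\mathbb EY\le C\|y_0\|_q^q$ for small $\epsilon$. Use (2.2) again at $t=1$, with subadditivity if $q<1$ and Minkowski's inequality if $q\ge1$. We obtain
$$\mathbb E\|y(1)\|_q^q\le\big(e^{\psi(q)}+C\epsilon^{q\wedge1}\big)\|y_0\|_q^q.$$
The Markov property then gives, for every integer $k\ge0$,
$$\mathbb E\sup_{k\le t\le k+1}\|y(t)\|_q^q\le C\|y_0\|_q^q\,e^{k(\psi(q)+C\epsilon^{q\wedge1})}.$$
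This implies the moment bound. Markov's inequality and the Borel–Cantelli lemma give the bound on $\lambda$. ∎

**Theorem 4.1.** *There are $C_*$ and $n_0$, depending only on $\alpha$, such that under Assumption 2.1 the system (1.1) is stable whenever $n\ge n_0$ and*
$$\sigma^\alpha\ge C_*L\,n^{-1/2}(n\log n)^{1/(\alpha-1)}.$$

*Proof.* Take $q=\alpha-1-1/\log n$. For large $n$ we have $q\ge(\alpha-1)/2$ and $\psi(q)\le-c/\log n$. Also,
$$\epsilon^q\le C_*^{-q}\,n\,(n\log n)^{-q/(\alpha-1)}\le\frac{C_*^{-q}e^{2/(\alpha-1)}}{\log n}.$$
If $C_*$ is large, Lemma 4.1 gives $\lambda<0$. ∎

## 5. Almost sure exponential growth under moderate noise

By (3.2), the noise amplifies a state that is spread over many coordinates. A large jump concentrates the state again, so sustained growth requires a drift that spreads it. The next assumption expresses this.

**Assumption 5.1.** There is $\rho\in(0,1]$ such that $L\|y\|_1+\|f(y)\|_1\ge\rho L\sqrt n\,|y|$ for all $y$.

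The two effects balance at the rate
$$R=\big(\sigma^\alpha L^\alpha n^{1-\alpha/2}\big)^{1/(1+\alpha)}.$$

**Lemma 5.1.** *Let Assumptions 2.1 and 5.1 hold, and suppose that $R\ge100\rho^{-1}(L+\sigma^\alpha)$. Then, for every $y_0\ne0$,*
$$\mathbb E\int_0^{1/R}\Theta(y(t))\,dt\ge c\rho^\alpha.$$

*Proof.* Both assumptions are preserved when $f$ is replaced by $s^{-1}f(s\,\cdot)$. We may therefore suppose that $|y_0|=1$. Denote the expectation by $\mathcal A$, and put
$$\tau=1/R,\qquad\eta=\rho/24,\qquad b=L\tau\sqrt n.$$
The definition of $R$ can be written as
$$\sigma^\alpha\tau\,n^{1-\alpha}b^\alpha=1.\tag{5.1}$$
Since $\sigma^\alpha\tau\le1$, we have $b\ge1$. We also have $2L\tau<\eta/2$.

Assumption 5.1 and $L\tau\le1$ give $\|y_0\|_1+\tau\|f(y_0)\|_1\ge\rho b$. Hence one of the vectors $y_0$ and $y_0+\tau f(y_0)$ has $\ell^1$ norm at least $\rho b/3$. Let $\xi\in\{\pm1\}^n$ be a sign vector of the one with larger norm. Then the affine function
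$$g(t)=\xi^\top(y_0+tf(y_0))$$
is at least $\rho b/6$ on an interval of length $\tau/4$ at one end of $[0,\tau]$.

Put $\theta=\tau\wedge\inf\{t:|y(t)-y_0|>\eta\}$ and $M=\sum_ie_i\int\sigma y_i\,dZ_i$. Before $\theta$ we have $|y|\le2$. Apply Lemma 2.1 to $M$ and to $\xi^\top M$. With probability at least $1-C\eta^{-\alpha}\mathcal A$,
$$\sup_{t\le\theta}|M(t)|\le\eta/2\qquad\text{and}\qquad\sup_{t\le\theta}|\xi^\top M(t)|\le\eta.$$
On this event $|y(\theta)-y_0|\le2L\tau+\eta/2<\eta$, which forces $\theta=\tau$. It follows that, for $t\le\tau$,
$$|\xi^\top y(t)-g(t)|\le\sqrt n\,L\eta\tau+\eta\le2\eta b.$$
Thus $\|y(t)\|_1\ge\rho b/6-2\eta b=2\eta b$ on an interval of length $\tau/4$. On that interval, Hölder's inequality and (5.1) give
$$\Theta(y(t))\ge\sigma^\alpha n^{1-\alpha}(\eta b)^\alpha=\eta^\alpha/\tau.$$
Consequently $\mathcal A\ge\frac14\eta^\alpha(1-C\eta^{-\alpha}\mathcal A)$, that is, $\mathcal A\ge\eta^\alpha/(4+C)$. ∎

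**Theorem 5.1.** *Under Assumption 2.1,*
$$\lambda\le C\big(R+L+\sigma^\alpha\log(en)\big),\tag{5.2}$$
*where $C$ depends only on $\alpha$. If Assumption 5.1 also holds, then for every $y_0\ne0$,*
$$\liminf_{t\to\infty}\frac1t\log|y(t)|\ge cR-C(L+\sigma^\alpha)\quad\text{a.s.},\tag{5.3}$$
*where $c$ and $C$ depend only on $\alpha$ and $\rho$.*

*Proof.* We first prove (5.3). If $R<100\rho^{-1}(L+\sigma^\alpha)$, it follows from Lemma 3.1 after enlarging $C$.

Otherwise, consider the integrals of $\Theta(y(t))$ over consecutive intervals of length $1/R$. They are bounded. By Lemma 5.1 and the Markov property, each has conditional mean at least $c\rho^\alpha$. The strong law for martingale differences gives
$$\liminf_{t\to\infty}\frac1t\int_0^t\Theta(y(s))ds\ge c\rho^\alpha R.$$
Lemma 3.1 now gives (5.3).

For (5.2) we combine two norms. Let
$$U(y)=|y|^2+\eta^2\|y\|_\alpha^2,\qquad\eta^\alpha=\sigma^\alpha/R.$$
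Then $\eta Ln^{1/\alpha-1/2}=R$, and hence
$$\nabla U\cdot f\le2L|y|^2+2\eta^2\|y\|_\alpha\|f(y)\|_\alpha\le(2L+R)U.\tag{5.4}$$

Put $v_i=|y_i|^\alpha/\|y\|_\alpha^\alpha$ and $\varphi(z)=\min(z^2,|z|^\alpha)$. The move $y\mapsto y+zy_ie_i$ multiplies $\|y\|_\alpha^2$ by $(1+v_i(|1+z|^\alpha-1))^{2/\alpha}$. We use the inequalities
$$(1+x)^{2/\alpha}\le1+\tfrac2\alpha x+x^2\quad(x\ge-1),\qquad\tfrac12\big(|1+z|^\alpha+|1-z|^\alpha\big)-1\le\varphi(z).$$
They show that the average of this factor over $\pm z$ is at most $(1+Cv_i\varphi(z))^2$. Therefore
$$\frac{U(y+zy_ie_i)+U(y-zy_ie_i)}{2U(y)}\le\Big(1+\frac{y_i^2z^2}{U(y)}\Big)\big(1+Cv_i\varphi(z)\big)^2.$$
For $0<v\le1$, splitting the integral at $|z|=1$ and $|z|=v^{-1/\alpha}$ gives
$$\int\log(1+Cv\varphi(z))\,\nu(dz)\le Cv\log(e/v).$$
By concavity of the logarithm, the jump part of $\mathcal L\log U$ is thus at most
$$C\sigma^\alpha\Big(\frac{\|y\|_\alpha^\alpha}{U^{\alpha/2}}+\sum_iv_i\log\frac e{v_i}\Big)\le C\big(R+\sigma^\alpha\log(en)\big).\tag{5.5}$$

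Although $\log U$ is only $C^1$ on the coordinate hyperplanes, Itô's formula applies to it. Indeed, replace $|y_i|^\alpha$ by $(y_i^2+\epsilon)^{\alpha/2}$ and call the result $U_\epsilon$. For $|z|\le1/2$, the first two $z$-derivatives of $\log U_\epsilon(y+zy_ie_i)$ are bounded uniformly in $\epsilon$ and $y$. For all $z$, the ratio $U_\epsilon(y+zy_ie_i)/U_\epsilon(y)$ lies between $1$ and $(1+z)^2$. We may therefore let $\epsilon\downarrow0$ by dominated convergence.

The same bound on the ratio shows, as in Lemma 3.1, that the martingale part is $o(t)$. Since $|y|^2\le U(y)$, (5.4) and (5.5) give (5.2). ∎

## 6. The almost sure exponent of linear networks of large degree

In this section $\sigma=1$ and $f(y)=By$. We consider a sequence of square matrices $B$ of arbitrary sizes, together with integers $D\to\infty$. All asymptotic statements refer to this sequence. Constants may depend on parameters that are held fixed along it.

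**Assumption 6.1.** There are $p\in(0,\alpha)$ and $r\in[1,\alpha)$ with $r>p$ such that:

(a) every column of $B$ has at least $D$ off-diagonal entries of modulus at least $\varepsilon$, where $\varepsilon=D^{-1/p+o(1)}$;

(b) $\|B\|_2\le1$, and $\|B\|_q\le D^{1/q-1/p+o(1)}$ for every $q\in(p,r]$.

For example, let $B$ have zero diagonal and exactly $D$ nonzero entries in each row and column, all equal to $\pm D^{-1/p}$. If $p<1$, the assumption holds with $r=1$ for every such graph and every choice of signs. If $p\ge1$, it holds by the Riesz–Thorin theorem provided that $\|B\|_2\le D^{1/2-1/p+o(1)}$.

Let $\Phi(t,s)$ be the fundamental matrix, which accounts for the jumps in $(s,t]$. A jump of $Z_i$ at time $t$ with size in $[1,2]$ is called a *mark* $(t,i)$. Marks occur at rate $\beta=\nu([1,2])$ at each node. For nonnegative predictable processes $H_i$, the compensation formula reads
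$$\mathbb E\sum_{\text{marks }(t,i)}H_i(t)=\beta\sum_i\int_0^\infty\mathbb EH_i(t)\,dt.\tag{6.1}$$

A *rule* is a predictable set of pairs $(t,i)$, $t>0$, that almost surely contains a mark. It selects the first mark it contains. We apply rules in succession, starting from $S_0=0$. The mark $(S_k,i_k)$ is selected by applying a rule to the shifted noise $Z(S_{k-1}+\cdot)-Z(S_{k-1})$. The choice of this rule may depend only on $k$ and, for $k\ge2$, on $i_{k-1}$.

Let $\mathcal G$ be generated by all the pairs $(S_k,i_k)$ and by the increments of $Z$ within the intervals $[S_{k-1},S_k)$. Define the weight of the selected path by
$$\Pi_m=|y_{i_1}(S_1^-)|\prod_{k=1}^m\big|\Phi(S_{k+1}^-,S_k)_{i_{k+1}i_k}\big|.$$
The next lemma shows that cancellation by other paths costs at most a constant factor for each selected mark.

**Lemma 6.1.** *There is $\kappa>0$, depending only on $\alpha$, such that for all $B$, $m\ge1$ and $\eta>0$,*
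$$\mathbb P\big(|y_{i_{m+1}}(S_{m+1}^-)|<\eta e^{-\kappa m}\Pi_m\;\big|\;\mathcal G\big)\le\eta^{1/2}.$$

*Proof.* Let $\zeta_k$ be the size of the $k$th selected mark. By the compensation formula for the jump measure, $\zeta_1$ has law $\beta^{-1}\nu|_{[1,2]}$. It is independent of $(S_1,i_1)$ and the noise strictly before $S_1$. By the strong Markov property, the later noise is independent of all these variables. The later rules do not use $\zeta_1$. By induction, the $\zeta_k$ are independent and identically distributed, and they are independent of $\mathcal G$.

Their density is bounded. Hence there is $\kappa>0$ such that
$$\mathbb E|u+v\zeta_1|^{-1/2}\le e^{\kappa/2}|v|^{-1/2}\qquad\text{for all }u,v\in\mathbb R.$$
The solution satisfies
$$y(S_{k+1}^-)=\Phi(S_{k+1}^-,S_k)\,(I+\zeta_ke_{i_k}e_{i_k}^\top)\,y(S_k^-).$$
Thus $Q=y_{i_{m+1}}(S_{m+1}^-)$ is a polynomial in $\zeta_1,\dots,\zeta_m$ with $\mathcal G$-measurable coefficients. It is affine in each variable, and the coefficient of $\zeta_1\cdots\zeta_m$ has modulus $\Pi_m$. Integrating one variable at a time gives
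$$\mathbb E\big[|Q|^{-1/2}\mid\mathcal G\big]\le e^{\kappa m/2}\Pi_m^{-1/2}.$$
Markov's inequality gives the claim when $\Pi_m>0$, and the case $\Pi_m=0$ is trivial. ∎

Write $x(t)=\Phi(t,0)e_j$. For a given $p\in(0,\alpha)$, the lower bound uses only the following three properties. Each is required for all large $D$, uniformly in $j$.

**(E1)** For every $K>0$ there is $c>0$ such that $\mathbb E|x_j(t)-\mathcal E_j(t,0)|\le D^{-c}$ for $t\le K$.

**(E2)** For every $\delta\in(0,1)$ there are $c>0$ and a set $\mathcal N_j$ of $D$ nodes such that
$$\sum_{i\in\mathcal N_j}\mathbb P\big(|x_i(t)|<D^{-1/p-2\delta}\big)\le D^{1-c}\qquad\text{for }D^{-\delta}\le t\le2D^{-\delta}.$$

**(E3)** $\mathbb E(\log^-\|x(t)\|_\infty)^4\le C(t+\log D)^4$ for all $t\ge0$.

**Lemma 6.2.** *Assume (E1) and (E2), and let $\mu<\psi(p)/p$. There are $\delta>0$ and deterministic times $T\asymp\log D$ with the following property. Uniformly in $j$, with probability $1-o(1)$ some mark $(t,i)$ satisfies*
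$$t\le T\qquad\text{and}\qquad|x_i(t^-)|\ge D^\delta e^{\mu t}.\tag{6.2}$$

*Proof.* **Step 1: parameters.** Put $v=\psi'(p)$ and $\chi=pv-\psi(p)$. Strict convexity gives $\chi>0$, and the choice of $\mu$ gives $(v-\mu)/\chi>1/p$.

Let $\theta$ be the time of the first mark at node $1$ after time $K$, and put
$$\varpi=\mathbb P\big(\theta\le K+1,\ |\mathcal E_1(\theta^-,0)|\ge e^{vK}\big)<1.$$
The event $\{\theta\le K+1,\ |\mathcal E_1(\theta^-,K)|\ge1/2\}$ is independent of $\mathcal F_K$. Its probability is positive and does not depend on $K$. Cramér's theorem for $\log|\mathcal E_1(K,0)|$ therefore gives
$$\liminf_{K\to\infty}K^{-1}\log\varpi\ge-\chi.$$
Set $g=(v-\mu)K-|\mu|-\kappa-\log2$. We can fix $K$ large and then $\delta$ small so that
$$\frac{(1-\delta)g}{\log(1/\varpi)}>\frac1p+5\delta.\tag{6.3}$$
Put $h=D^{-\delta}$, and let $m$ be the largest integer with $Dh\varpi^m\ge\log D$. Then
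$$Dh\varpi^m\asymp\log D,\qquad m=\frac{(1-\delta+o(1))\log D}{\log(1/\varpi)}.\tag{6.4}$$
Let $T=m(K+1)+1$.

**Step 2: an exceptional node.** Fix $i\in\mathcal N_j$. Let $S_1$ be the first mark time at $i$ after $h$, and let $S_{k+1}$ be the first mark time at $i$ after $S_k+K$. Let $G_i$ be the event that $S_1\le2h$ and
$$S_{k+1}-S_k\le K+1,\qquad|\mathcal E_i(S_{k+1}^-,S_k)|\ge e^{vK}\qquad(1\le k\le m).$$
This event depends only on $Z_i$ and has probability $(1-e^{-\beta h})\varpi^m$. By independence and (6.4), at least one $G_i$ occurs with probability $1-o(1)$.

**Step 3: the effect of the other nodes.** For the same marks, define three failure events:
$$F_i^1=\big\{|x_i(S_1^-)|<D^{-1/p-2\delta}\big\},$$
$$F_i^2=\big\{|\Phi(S_{k+1}^-,S_k)_{ii}|<\tfrac12e^{vK}\text{ for some }1\le k\le m\big\},$$
$$F_i^3=\big\{|x_i(S_{m+1}^-)|<D^{-\delta}e^{-\kappa m}\Pi_m\big\}.$$
The pieces of the full noise between consecutive selected marks are independent. By (6.1) and (E2),
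$$\sum_{i\in\mathcal N_j}\mathbb P(G_i\cap F_i^1)\le\varpi^m\beta hD^{1-c}=o(1).$$

For a fixed $k$, consider the event that $S_{k+1}-S_k\le K+1$ and
$$|\Phi(S_{k+1}^-,S_k)_{ii}-\mathcal E_i(S_{k+1}^-,S_k)|>\tfrac12e^{vK}.$$
By (6.1) and (E1), applied with starting node $i$, its probability is at most $CD^{-c}$. It is independent of the conditions that $G_i$ imposes on the other pieces. Hence
$$\sum_{i\in\mathcal N_j}\mathbb P(G_i\cap F_i^2)\le CDh\,m\,\varpi^{m-1}D^{-c}=o(1).$$

Finally, $G_i$ belongs to the $\sigma$-field $\mathcal G$ associated with these rules. Lemma 6.1 gives
$$\sum_{i\in\mathcal N_j}\mathbb P(G_i\cap F_i^3)\le D^{-\delta/2}\sum_{i\in\mathcal N_j}\mathbb P(G_i)=o(1).$$

Thus, with probability $1-o(1)$, some $G_i$ occurs without any of its three failure events. For this $i$ put $t=S_{m+1}$, so that $mK\le t\le T$. By (6.3) and (6.4),
$$\log|x_i(t^-)|-\mu t\ge mg-|\mu|-\Big(\frac1p+3\delta\Big)\log D\ge\delta\log D$$
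for large $D$. ∎

**Lemma 6.3.** *Assume (E1)–(E3), and let $\mu<\psi(p)/p$. Then $\lambda\ge\mu$ for all large $D$.*

*Proof.* We attach a rule to each starting node $j$. Up to time $T$, it contains the pairs $(t,i)$ that satisfy (6.2). After $T$, it contains $(t,i)$ when $i$ is the smallest index maximizing $|x_i(t^-)|$. Let $(S,\iota)$ be the selected mark, and define the gain
$$X=\min\big\{\delta\log D,\ \log|x_\iota(S^-)|-\mu S\big\}.$$
On $\{S\le T\}$ we have $X=\delta\log D$. By Lemma 6.2, $\mathbb P(S>T)=o(1)$.

After $T$ exactly one node is eligible at each time, so $\mathbb P(S\ge t)\le e^{-\beta(t-T)}$. By (6.1), the Cauchy–Schwarz inequality and (E3),
$$\mathbb E(X^-)^2\le\beta\int_T^\infty\mathbb E\Big[1_{\{S\ge t\}}\big(\log^-\|x(t)\|_\infty+|\mu|t\big)^2\Big]dt\le C\log^2D.$$
It follows that, for large $D$ and every $j$,
$$\mathbb EX\ge\delta\log D\;\mathbb P(S\le T)-C\log D\;\mathbb P(S>T)^{1/2}\ge\kappa+2.$$

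Fix such a $D$ and any $y_0\ne0$. Let $(S_1,i_1)$ be the first mark at the smallest index maximizing $|y_i(t^-)|$. By Lemma 3.1, $y_{i_1}(S_1^-)\ne0$. After each time $S_k$, use the rule attached to $i_k$, and call the resulting gain $X_k$.

The gains have conditional means at least $\kappa+2$ and bounded conditional second moments. The strong law for martingale differences gives
$$\liminf_{m\to\infty}\frac1m\sum_{k=1}^mX_k\ge\kappa+2.$$
Apply Lemma 6.1 with $\eta=e^{-m}$, and then the Borel–Cantelli lemma. Almost surely, for all large $m$,
$$\log|y(S_{m+1}^-)|-\mu S_{m+1}\ge\log|y_{i_1}(S_1^-)|-\mu S_1+\sum_{k=1}^mX_k-(\kappa+1)m.$$
The right side tends to infinity. Marks do not accumulate, so $S_m\to\infty$. Hence $\lambda\ge\mu$. ∎

Properties (E1)–(E3) will be verified with the following estimates.

**Lemma 6.4.** *Let $B$ be any square matrix, let $1\le r<\alpha$, and put $b=\|B\|_r$. Then*
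$$\big(\mathbb E\|x(t)\|_r^r\big)^{1/r}\le e^{(\psi(r)/r+b)t},\tag{6.5}$$
$$\mathbb E|x_j(t)-\mathcal E_j(t,0)|\le t\,e^{(\psi(r)/r+b)t}\min(b,\|B\|_2).\tag{6.6}$$
*Suppose also that $j\notin\mathcal N$ and $|B_{ij}|\ge\varepsilon$ for all $i\in\mathcal N$. If $0<t<1$ and $tb\le1$, then*
$$\sum_{i\in\mathcal N}\mathbb P\big(|x_i(t)|<t\varepsilon/2\big)\le C(b/\varepsilon)^r(t^\vartheta+tb)^r,\tag{6.7}$$
*where $C,\vartheta>0$ depend only on $\alpha$ and $r$.*

*Proof.* Write $N(X)=(\mathbb E\|X\|_r^r)^{1/r}$, and let $\mathcal E(t,s)$ be the diagonal matrix with entries $\mathcal E_i(t,s)$. If $X$ is $\mathcal F_s$-measurable, then
$$N(\mathcal E(t,s)X)=e^{(t-s)\psi(r)/r}N(X).$$
So (2.2), Minkowski's inequality and Gronwall's lemma give (6.5). The $j$th coordinate of (2.2) then gives (6.6), because $\psi(1)\le\psi(r)/r$ and $|(Bx)_j|\le\min(b,\|B\|_2)\|x\|_r$.

For (6.7), apply Lemma 2.1 to $\mathcal E_1(\cdot,0)-1$, stopped when its modulus first exceeds $1$. For $t<1$ this gives
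$$\mathbb P\big(|\mathcal E_1(t,0)-1|>t^{1/4}\big)\le Ct^{1/2}.$$
By Hölder's inequality with an exponent in $(r,\alpha)$, we obtain $\|\mathcal E_1(t,0)-1\|_{L^r}\le Ct^\vartheta$ for some $\vartheta>0$. Together with (2.2) and (6.5), this shows that $N(x(s)-e_j)\le C(t^\vartheta+tb)$ for $s\le t$. Now
$$x(t)-\mathcal E(t,0)e_j-tBe_j=\int_0^t\big[(\mathcal E(t,s)-I)Bx(s)+B(x(s)-e_j)\big]ds.$$
The right side has $N$-norm at most $Ctb(t^\vartheta+tb)$. For $i\ne j$, the $i$th coordinate of the left side is $x_i(t)-tB_{ij}$. Markov's inequality gives (6.7). ∎

**Theorem 6.1.** *Under Assumption 6.1, the exponent of the system $dy_i=(By)_i\,dt+y_i\,dZ_i$ satisfies*
$$\lambda\longrightarrow\frac{\psi(p)}p=\frac2\pi\Gamma(p)\Gamma(\alpha-p)\sin\frac{\pi p}2\cos\frac{\pi(\alpha-p)}2.$$
*More precisely, for every $\epsilon>0$ and all large $D$, we have $|\lambda-\psi(p)/p|\le\epsilon$ almost surely for every $y_0\ne0$. For large $D$ the system is therefore stable if $p<\alpha-1$ and unstable if $p>\alpha-1$.*

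*Proof.* For $q\in(p,r]$ we have $\|B\|_q\to0$. Lemma 4.1 gives $\lambda\le\psi(q)/q+o(1)$. Letting $q\downarrow p$ proves the upper bound.

For the lower bound, we verify the hypotheses of Lemma 6.3. Since $b=\|B\|_r\le D^{-c}$, property (E1) follows from (6.6). Since $(b/\varepsilon)^r\le D^{1+o(1)}$, property (E2) follows from (6.7).

For (E3), the inequality $|x|^2\le\|x\|_\infty^{2-r}\|x\|_r^r$ gives
$$(2-r)\log^-\|x\|_\infty\le2\log^-|x|+r\log^+\|x\|_r.$$
Take $x=x(t)$. By (3.1) with $L=1$ and by (6.5), each term on the right exceeds $Ct+u$ with probability at most $e^{-cu}$. This proves (E3). ∎

## 7. Example: the stability diagram of a random network

Call an $n\times n$ matrix $J$ *$\rho_0$-spreading* if
$$\|J\|_2\le3\qquad\text{and}\qquad\|y\|_1+\|Jy\|_1\ge\rho_0\sqrt n\,|y|\quad\text{for all }y.$$
Inequalities of this kind go back to Kashin [15]. We include the standard argument for Gaussian matrices.

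**Lemma 7.1.** *There are absolute constants $\rho_0,c>0$ such that, for large $n$, a matrix with independent $N(0,1/n)$ entries is $\rho_0$-spreading with probability at least $1-e^{-cn}$.*

*Proof.* We have $\mathbb P(\|J\|_2>3)\le e^{-n/2}$ (see Davidson and Szarek [9]). For a fixed unit vector $u$, Gaussian concentration gives $\mathbb P(\|Ju\|_1<\sqrt n/2)\le e^{-n/25}$.

Let $k=\lceil sn\rceil$. The unit vectors with at most $k$ nonzero coordinates have a $1/12$-net with at most $\binom nk25^k$ points. For a small absolute constant $s$ and large $n$, this is at most $e^{n/50}$. Hence, outside an event of exponentially small probability, $\|J\|_2\le3$ and $\|Ju\|_1\ge\sqrt n\,|u|/4$ for all $u$ with at most $k$ nonzero coordinates.

Suppose that $|y|=1$ and $\|y\|_1\le\sqrt{sn}/26$. Let $u$ retain the $k$ coordinates of $y$ of largest modulus. Then $|y-u|\le\|y\|_1/\sqrt k\le1/26$, and so
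$$\|Jy\|_1\ge\sqrt n\Big(\frac14\cdot\frac{25}{26}-\frac3{26}\Big)=\frac{\sqrt n}8.$$
Take $\rho_0=\min(1/8,\sqrt s/26)$. ∎

**Theorem 7.1.** *Fix $a>3$ and $\rho_0\in(0,1]$. Let $J$ be $\rho_0$-spreading, and consider (1.1) with $f(y)=-ay+Jy$. Put*
$$R_0=(\sigma^\alpha n^{1-\alpha/2})^{1/(1+\alpha)}.$$
*There are $c,C>0$, depending only on $\alpha$, $a$ and $\rho_0$, such that the following hold for large $n$, uniformly in $J$.*

*(i) The system is stable if $\sigma^\alpha\le cn^{\alpha/2-1}$ or if $\sigma^\alpha\ge Cn^{-1/2}(n\log n)^{1/(\alpha-1)}$.*

*(ii) If $Cn^{\alpha/2-1}\le\sigma^\alpha\le n^{1/\alpha-1/2}/\log^2n$, then $cR_0\le\lambda\le CR_0$.*

*(iii) If $\sigma^\alpha=n^{1/p-1/2+o(1)}$ for a fixed $p\in(0,\alpha)$, then $\lambda/\sigma^\alpha\to\psi(p)/p$ as $n\to\infty$.*

*(iv) For every $\epsilon>0$ and all $n\ge n_0(\epsilon,\alpha,a,\rho_0)$, we have $\lambda\ge1$ whenever*
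$$Cn^{\alpha/2-1}\le\sigma^\alpha\le n^{1/(\alpha-1)-1/2-\epsilon}.$$

*Proof.* Assumption 2.1 holds with $L=a+3$, and $y^\top f(y)\le-(a-3)|y|^2$. Theorems 3.1 and 4.1 give (i).

Since $\|f(y)\|_1\ge\|Jy\|_1-a\|y\|_1$, Assumption 5.1 holds with $\rho=\rho_0/L$. Moreover, $R\asymp R_0$ and
$$\sigma^\alpha/R_0=\big(\sigma^\alpha n^{1/2-1/\alpha}\big)^{\alpha/(1+\alpha)}.$$
By (5.3), there is $c'>0$ such that, for large $C$,
$$\lambda\ge cR_0\ge1\qquad\text{whenever }Cn^{\alpha/2-1}\le\sigma^\alpha\le c'n^{1/\alpha-1/2}.\tag{7.1}$$
In the range of (ii) we also have $\sigma^\alpha\log n\le R_0$. Thus (5.2) and (7.1) give (ii).

For the remaining parts put $B=\sigma^{-\alpha}J$. The exponent of our system is $-a+\sigma^\alpha\lambda_B$, where $\lambda_B$ is the exponent studied in Section 6.

Each column of $J$ has $\ell^1$ norm at least $\rho_0\sqrt n-1$ and Euclidean norm at most $3$. Its entries of modulus below $\rho_0/(2\sqrt n)$ contribute at most $\rho_0\sqrt n/2$ to the $\ell^1$ norm. By the Cauchy–Schwarz inequality, for large $n$ each column of $B$ has at least $D$ off-diagonal entries of modulus at least $\varepsilon$, where
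$$D=\lfloor\rho_0^2n/40\rfloor,\qquad\varepsilon=\frac{\rho_0}{2\sigma^\alpha\sqrt n}.$$
In addition,
$$\|B\|_q\le3\sigma^{-\alpha}n^{1/q-1/2}\qquad(0<q\le2).\tag{7.2}$$
Under the hypothesis of (iii), Assumption 6.1 therefore holds. Theorem 6.1 gives (iii), because $a/\sigma^\alpha\to0$.

Suppose that (iv) fails along a sequence with $n\to\infty$. Pass to a subsequence on which $\log\sigma^\alpha/\log n$ converges. By (7.1) and (iii), the only possible case is
$$c'n^{1/\alpha-1/2}\le\sigma^\alpha\le n^{1/\alpha-1/2+o(1)}.$$
Here (7.2) gives $\|B\|_q\le Cn^{1/q-1/\alpha}$. We check that (E1)–(E3) hold for every $p<\alpha$.

- For (E1), choose $r$ by $1/r-1/\alpha=\log\log n/(2\log n)$. Then $\|B\|_r\le C\sqrt{\log n}$ and $\psi(r)=o(\log n)$. For bounded $t$, the right side of (6.6) is at most $n^{o(1)}\|B\|_2\le n^{1/2-1/\alpha+o(1)}$.
- For (E2), fix $r\in[1,\alpha)$ with $1/r-1/\alpha<\delta/2$. For $t\le2D^{-\delta}$ we have $t\|B\|_r\le CD^{-\delta/2}$. By (7.2), $(\|B\|_r/\varepsilon)^r\le CD$. Since $\varepsilon=D^{-1/\alpha+o(1)}$, property (E2) follows from (6.7).
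- For (E3), use $\|x\|_\infty\ge|x|/\sqrt n$, the bound $\|B\|_2\le1$ and (3.1).

Now $\psi(p)/p\to\infty$ as $p\uparrow\alpha$. Lemma 6.3 therefore gives $\lambda_B\to\infty$, which contradicts the assumed failure of (iv). ∎

**Remark 7.1.** Part (iv) shows that the stability condition from Theorem 3.1 is optimal up to a constant. It also shows that the condition in Theorem 4.1 is optimal up to a factor $n^{o(1)}$. We have not determined that factor. In the window $\sigma^\alpha=n^{1/\alpha-1/2+o(1)}$ between (ii) and (iii), we prove instability but not the exact order of $\lambda$.

**Remark 7.2.** Stability is not robust, uniformly in the dimension, under couplings of small Euclidean norm. Take $\sigma=1$. With $f=0$ the exponent is $\psi'(0)=\Gamma(\alpha)\cos(\pi\alpha/2)<0$. With $f(y)=n^{-1/2}Jy$ and $J$ as in Theorem 7.1, the coupling has norm at most $3n^{-1/2}$. Nevertheless, Theorem 6.1 shows that the exponent tends to $\psi(1)>0$.

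For a numerical illustration, take $\alpha=3/2$. The network of Theorem 7.1 loses stability when $\sigma$ has order $n^{-1/6}$, and it regains stability only at $\sigma=n^{1+o(1)}$. For fixed $\sigma$ its exponent has order $n^{1/10}$. The two exponents in Remark 7.2 are $-\sqrt{\pi/8}\approx-0.627$ and $\sqrt{2/\pi}\approx0.798$.
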